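# The Instance-Wise Sample Complexity of Best Arm Identification with Unknown Post-Action Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence best arm identification in which each pull reveals a context and the reward depends on the arm only through that context. For unknown context distributions, Abouei et al. (2026) showed that the sample complexity is $T^*\ln(1/\delta)$ as $\delta\to0$ with a fixed number of contexts. We show that this limit can be far from the truth at a given confidence. With two arms, order $(T^*)^2\ln(1/\delta)$ samples can be necessary, even for an algorithm designed for the instance.

We then find the correct quantity. For Gaussian rewards with means away from the ends of their range, the optimal sample complexity of each instance is, up to constant factors, a sum of three explicit terms. The third term is invisible as $\delta\to0$ and measures how rarely contexts repeat. The formula allows any finite or countable set of contexts, unknown to the learner. It holds at every $\delta\le1/16$ for two arms, when $\ln(1/\delta)\ge n$ for $n$ arms, and when $\delta\le1/n$ if the context distributions have bounded ratios. One algorithm, which needs no optimization oracle, attains it on all instances up to an additive term independent of $\delta$.

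## 1 Introduction

In fixed-confidence best arm identification (BAI), a learner pulls arms until it can name the best one with error probability at most $\delta$. Its cost is the expected number of pulls. Throughout, $L=\ln(1/\delta)$.

We consider BAI with *post-action context*, also called mediator feedback. Pulling arm $i$ produces a context $Z$ with law $A_i$, and then a reward with mean $\mu_Z$. The learner sees the context and the reward, but knows neither $A$ nor $\mu$. Rewards with the same context can be pooled across arms, so the context can speed up identification. The question is by how much.

Abouei et al. (2026) answer this question for $n$ arms and $k$ contexts in the limit $\delta\to0$. They obtain the rate $T^*L$, where $T^*$ is the value of a max–min problem with a nonconvex inner minimization. Their algorithm must first observe every arm–context pair, and its threshold contains a term of order $nk\ln t$. In their experiments with larger $k$, a baseline that ignores the context can stop earlier. This leaves open whether the gain promised by $T^*$ is available when contexts are numerous.

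They also prove that the set of alternative instances need not be a finite union of convex sets, and they treat this as a computational obstacle. We show that the bilinear structure behind this fact has a statistical cost. A *mixture* of alternatives can be much harder to rule out than any single alternative, and $T^*$ accounts only for single alternatives.

**Example.** Two doctors choose between treatments $+$ and $-$, with mean outcomes $\frac12\pm\varepsilon$, where $\varepsilon\le\frac14$. The first prescribes $+$ with probability $\frac12+\varepsilon$ and the second with probability $\frac12$. The gap is $\Delta=2\varepsilon^2$. Each record also contains a label $U$, such as a brand and dosing schedule, and the context is the pair (treatment, label). The label is independent of everything else, but the learner does not know this.

Ignoring the context costs order $L/\Delta^2$ samples, while $T^*\asymp1/\Delta$ for every finitely supported label. Table 1 gives the true complexity, which covers the whole range between these two rates.

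*Table 1: Optimal sample complexity in the example, up to constants (depending on $\alpha$ in the last row).*

| Law of the label | Sample complexity |
|---|---|
| Constant | $L/\Delta$ |
| Uniform, $k$ contexts in total | $L/\Delta+\min\{\sqrt{kL}/\Delta,\ L/\Delta^2\}$ |
| $\mathbb P(U=u)\propto u^{-1/\alpha}$, $0<\alpha<1$ | $L/\Delta+(L/\Delta^2)^{1/(2-\alpha)}$ |

**Related Work.** The characteristic time $T^*$ goes back to Garivier and Kaufmann (2016). Shahverdikondori et al. (2025) attain it for post-action contexts with known $A$, and Abouei et al. (2026) for unknown $A$. Poiani et al. (2023) identify the best context instead of the best arm. Causal bandit algorithms commonly assume that $A$ is known (Lattimore et al., 2016). Liu et al. (2024) show that without this knowledge the context cannot improve worst-case regret. Any benefit is therefore a property of the instance.

Simchowitz et al. (2017) and Chen et al. (2017) show that change-of-measure bounds can be unattainable at moderate confidence. Their separations come from searching among many arms and concern the worst or average member of a family of instances. Ours occurs with two arms, on a fixed instance.

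Our tools have several precedents. Mixture lower bounds are standard in high-dimensional testing (Ingster and Suslina, 2003; Paninski, 2008), including instance-by-instance testing (Valiant and Valiant, 2017). Robins et al. (2009) perturb two nuisance functions together to bound the risk for a bilinear functional. Zeng et al. (2024) obtain mean squared errors of order $k/t^2+1/t$ from $t$ samples for certain treatment effects with a $k$-valued confounder. Our sampling rule pairs a bandit algorithm with multiplicative weights, as in Immorlica et al. (2019), and uses the potential of Audibert and Bubeck (2009). The outer loop uses exploration followed by verification (Karnin, 2016; Chen et al., 2017) and parallel simulation (Chen and Li, 2015).

**Contributions and Organization.**

- We define a complexity $\mathcal C(L)$ and prove a lower bound in terms of it for each instance and every adaptive algorithm (Section 2).
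- We give an algorithm whose guarantee is expressed through $\mathcal C$, with no further dependence on the number of contexts or their smallest probability. The two bounds together characterize the optimal sample complexity (Section 3).
- We evaluate the formula in explicit cases and relate it to $T^*$. We also show that no single algorithm is within a constant factor of optimal on all instances when $L\ll n$ (Section 4).

## 2 Notation and Problem Setup

An instance is a pair $\nu=(\mu,A)$. Arm $i\in[n]$, $n\ge2$, produces context $j$ with probability $A_{j,i}$. The reward is then $\mathcal N(\mu_j,1)$, with $\mu_j\in(0,1)$. The mean of arm $i$ is $r_i=A_i^\top\mu$, and the best arm $i^*$ is unique.

Let $\mathcal I_\infty$ be the class of all instances with contexts in $\mathbb N$. Zero probabilities are allowed, so the learner does not know which contexts can occur. Let $\mathcal I_k$ be the class of Abouei et al. (2026), with contexts in $[k]$ and all $A_{j,i}>0$.

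An algorithm with stopping time $\tau$ is *$\delta$-correct* on a class if, on each instance of the class, it stops with a wrong answer with probability at most $\delta$. We assume $\delta\le1/16$. The optimal sample complexity of $\nu$ is
$$\mathrm{OPT}(\nu,\delta)=\inf\{\mathbb E_\nu[\tau]:\text{ the algorithm is $\delta$-correct on }\mathcal I_\infty\}.$$
The infimum includes algorithms designed for $\nu$. Using $\mathcal I_k$ instead defines $\mathrm{OPT}_k\le\mathrm{OPT}$.

We call $\nu$ *interior* if every $\mu_j\in[\frac14,\frac34]$. Only the lower bounds need this condition. The symbols $\lesssim$ and $\asymp$ hide universal constants.

Put $\Delta_i=r_{i^*}-r_i$ for $i\ne i^*$, and $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$. Define
$$V_i=\sum_jA_{j,i}(\mu_j-r_i)^2,\qquad G=\sum_{i\in[n]}\frac1{\Delta_i},\qquad H=\sum_{i\in[n]}\frac1{\Delta_i^2}.$$
A *design* is a vector $N\in[0,\infty)^n$ of pull counts. Its size is $|N|=\sum_iN_i$, and $AN$ is its vector of expected context counts. We use the convention $0/0=0$.

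**The complexity.** Let
$$T_Z=\sum_i\frac{V_i+\Delta_i}{\Delta_i^2},\qquad T_Y=\min\Big\{|N|:\ \sum_j\frac{(A_{j,i}-A_{j,i^*})^2}{(AN)_j}\le\Delta_i^2\ \text{ for all }i\Big\},$$
$$S(\ell)=\min_N\Big\{|N|+\ell\sum_i\frac{W_i(N)}{\Delta_i^2}\Big\},\qquad W_i(N)=\sum_j\frac{A_{j,i}}{1+(AN)_j}.$$
Both minimizations are convex programs. We write $N^Y$ for a minimizer of the first. The complexity is
$$\boxed{\ \mathcal C(\ell)=\ell\,T_Z+\ell\,T_Y+S(\ell).\ }$$

The term $T_Z$ is the cost of learning the context distributions. The term $T_Y$ is the cost of learning the reward means; it is half the known-$A$ characteristic time of Shahverdikondori et al. (2025).

The *interaction term* $S$ is new. The quantity $W_i(N)$ is small when a typical context of arm $i$ has been seen many times. Informally, $W_i/N_i$ is the variance of the product of errors $(\hat A_i-A_i)^\top(\hat\mu-\mu)$.

**Lemma 1.** *The function $\mathcal C$ is nondecreasing and subadditive. For $\theta>0$, we have $S(\theta^2\ell)\le\max\{\theta,\theta^2\}S(\ell)$, and the same holds for $\mathcal C$. Moreover, $\mathcal C(\ell)\le5\ell H$. If at most $k$ contexts occur, then $S(\ell)\le2\sqrt{k\ell H}$.*

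**Sources.** The learner also has to find out which arms supply useful contexts. To measure this task, call a probability vector $w$ on the arms a *source*. Drawing from it means pulling an arm sampled from $w$. Sources $w^1,\dots,w^d$ form a *$(d,\beta)$-cover* if every arm $i$ has an index $u(i)$ with
$$A_i\le\beta Aw^{u(i)}\quad\text{coordinatewise.}$$
The arms themselves always form an $(n,1)$-cover. If all ratios $A_{j,i}/A_{j,l}$ are at most $\beta$, the uniform source is a $(1,\beta)$-cover.

### 2.1 Lower Bounds

**Theorem 2.** *Let $\nu$ be an interior instance with a $(d,\beta)$-cover. Then*
$$\mathrm{OPT}(\nu,\delta)\ \gtrsim\ \frac1\beta\cdot\frac L{L+d}\cdot\mathcal C(L+d).$$
*For $\nu\in\mathcal I_k$, the same bound holds for $\mathrm{OPT}_k(\nu,\delta)+LG$. If $n=2$, it holds for $\mathrm{OPT}_k(\nu,\delta)$ itself.*

The proof, in Appendix B, selects a sparse random set of contexts. On each selected context, it moves both the probability under one arm and the reward mean by about one standard error. Each change resembles noise, but their products all push the mean of that arm in the same direction.

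## 3 Sampling Rule and Optimal Algorithm

The algorithm takes $d$ sources as input, by default the $n$ arms. It has three layers. COVER collects rewards at useful contexts, COMPARE estimates differences of arm means, and an outer loop chooses the accuracies.

**Sampling rule.** COVER receives a level $\ell$, a finite set $J$ of contexts, and current counts $m_j\ge1$ for $j\in J$. It also receives at most $n$ weight vectors satisfying $0\le\kappa_{ij}\le m_j^2/\ell$. Put
$$\Phi_i(m)=\sum_{j\in J}\frac{\kappa_{ij}}{m_j},$$
and call $i$ *active* while $\Phi_i(m)>1$.

> **Algorithm 1: COVER.** Start with all $R_u=0$ and $\Sigma_i=0$. While some index is active:
>
> 1. Find $z>\max_uR_u$ such that the numbers $x_u=4d/(z-R_u)^2$ sum to one. Set $p_u=(x_u+1/d)/2$.
> 2. Sample $u\sim p$, draw from source $u$, and record the context $j$ and the reward.
> 3. For each active $i$, set $\rho_i=\dfrac{\ell\kappa_{ij}}{m_j(m_j+1)\Phi_i(m)^2}$, or $\rho_i=0$ if $j\notin J$. Let $\Gamma$ be the average of these $\rho_i$ with weights proportional to $e^{-\Sigma_i}$.
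> 4. Add $\rho_i$ to $\Sigma_i$ for each active $i$, add $\Gamma/p_u$ to $R_u$, and add one to $m_j$.

COVER never estimates $A$, and its decisions do not use the rewards. It nevertheless competes with the best design.

**Lemma 3.** *Let $\ell\ge d+\ln n$, and let the sources form a $(d,\beta)$-cover. Suppose a design $N$ satisfies $\Phi_i(m+AN)\le\frac12$ for all $i$, where $m$ is the initial count vector. Then COVER makes at most $32\beta|N|$ pulls in expectation.*

**Comparing arms.** COMPARE receives a set $I$ of arms, a reference arm $b\in I$, accuracies $0<\epsilon_b\le\epsilon_i\le1$, and a level $\ell\ge20(d+\ln n)$. Every call uses fresh samples.

> **Algorithm 2: COMPARE.**
>
> 1. *Pilot.* Pull each $i\in I$ exactly $P_i=\lceil\ell/\epsilon_i\rceil$ times, and let $\tilde A_i$ be its empirical context law. Put $B_0=\sum_{i\in I}\ell/\epsilon_i$.
> 2. *Pool.* For $a=0,1,\dots$, put $B=2^aB_0$ and run COVER for at most $\lfloor B\rfloor$ pulls. Use the counts of all observations so far, the set of contexts seen in the pilot, and the single weight vector $\kappa_j=\frac\ell B\sum_{i\in I}\tilde A_{j,i}/\epsilon_i^2$. Stop at the first $a$ for which COVER finishes. Then top up each source until its number of draws in this step is a multiple of $\lceil B/d\rceil$.
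> 3. *Sample sizes.* Let $m_j$ be the count of context $j$ so far. Let $\tilde\mu_j$ be the mean of its first $\lceil m_j/2\rceil$ rewards, and discard those rewards. Set
> $$\tilde V_i=\operatorname{Var}_{\tilde A_i}(\tilde\mu),\qquad\tilde W_i=\sum_j\frac{\tilde A_{j,i}}{m_j},\qquad N_i=\Big\lceil\frac{\ell\,(\tilde V_i+\tilde W_i+2^a\epsilon_i)}{\epsilon_i^2}\Big\rceil.$$
> 4. *Main sample.* Pull each $i\in I$ another $N_i$ times, and let $\hat A_i$ be the empirical context law of these pulls. Run COVER on the contexts seen in these pulls, with the counts of undiscarded rewards and weights $\kappa_{ij}=\ell(\hat A_{j,i}-\hat A_{j,b})^2/(2000\epsilon_i^2)$.
> 5. *Output.* Let $\hat\mu_j$ be the mean of the undiscarded rewards at context $j$. Return $\hat r_i=\hat A_i^\top\hat\mu$ for $i\in I$.

**Lemma 4.** *On every instance of $\mathcal I_\infty$, the following hold.*

*(i) For any sources, the probability that COMPARE returns estimates with $|(\hat r_i-\hat r_b)-(r_i-r_b)|>80\epsilon_i$ for some $i\in I$ is at most $e^{-\ell/2}$.*

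*(ii) Suppose the sources form a $(d,\beta)$-cover, and put $\theta=\max_{i\in I}\Delta_i/\epsilon_i$. There is an event $\mathcal G$ of probability at least $1-e^{-\ell/2}$ such that the number $\tau'$ of pulls satisfies $\mathbb E[\tau'\mathbf 1_{\mathcal G}]\lesssim\beta^2(\theta+\theta^2)\,\mathcal C(\ell)$.*

**Stopping rule.** The outer loop estimates the gaps at low confidence and then verifies a candidate at the required confidence.

> **Algorithm 3.** An *attempt* with error $\delta'$ consists of two steps.
>
> 1. Start with $I=[n]$. In rounds $s=1,2,\dots$, while $|I|\ge2$, call COMPARE on $I$ with any reference arm, $\epsilon_i=2^{-s}/320$, and $\ell=20(d+\ln n)+4\ln s$. Remove every $i$ with $\hat r_i<\max_{l\in I}\hat r_l-2^{-s}$, and record $\hat\Delta_i=2^{-s}$.
> 2. Let $b$ be the remaining arm. Call COMPARE on $[n]$ with reference $b$, $\epsilon_i=\hat\Delta_i/320$ for $i\ne b$, $\epsilon_b=\min_{i\ne b}\epsilon_i$, and $\ell=20(d+\ln n)+2\ln(1/\delta')$. Return $b$ if $\hat r_b-\hat r_i>\hat\Delta_i/4$ for all $i\ne b$. Otherwise give up.
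>
> Run independent attempts $p=1,2,\dots$ with errors $2^{-p}\delta$. Attempt $p$ may make one pull in each slot $t\equiv2^{p-1}\pmod{2^p}$. Output the first arm returned.

Each pull takes $O(n+d)$ arithmetic operations, amortized, and the solution of one monotone scalar equation.

Let $g$ be the number of intervals $(2^{-h-1},2^{-h}]$ that contain a gap. Thus $g\le\min\{n-1,\,1+\log_2(1/\Delta_{i^*})\}$. Put $\ell_0=d+\ln n+\ln\ln(e/\Delta_{i^*})$.

**Theorem 5.** *Algorithm 3 is $\delta$-correct on $\mathcal I_\infty$ for any sources. If they form a $(d,\beta)$-cover of $\nu$, then*
$$\mathbb E_\nu[\tau]\ \lesssim\ \beta^2\big(\mathcal C(L)+g\,\mathcal C(\ell_0)\big)\qquad\text{and}\qquad\mathrm{OPT}(\nu,\delta)\ \lesssim\ \beta^2\,\mathcal C(L+d+\ln n).$$

Theorems 2 and 5, together with Lemma 1, give the main result.

**Theorem 6.** *For every interior instance and every $\delta\le1/16$ with $L\ge n$,*
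$$\mathrm{OPT}(\nu,\delta)\ \asymp\ L\,T_Z+L\,T_Y+S(L).$$
*If $\nu$ has a $(d,\beta)$-cover, this holds whenever $L\ge d+\ln n$, with constants depending only on $\beta$. Algorithm 3 with that cover attains this order when $L\ge g^2\ell_0$.*

## 4 Evaluating the Complexity

### 4.1 Explicit Cases

The first two terms of $\mathcal C$ recover the asymptotic theory. They determine the value of the nonconvex problem of Abouei et al. (2026) up to a universal factor and the additive term $G$.

**Corollary 7.** *For every interior $\nu\in\mathcal I_k$, we have $T^*(\nu)+G\asymp T_Z+T_Y$.*

For two arms, the whole formula is explicit. Let $\Delta$ be the gap, and put
$$\chi=\sum_j\frac{(A_{j,1}-A_{j,2})^2}{A_{j,1}+A_{j,2}},\qquad K(t)=\sum_j\min\{1,\ t(A_{j,1}+A_{j,2})\}.$$
Up to constants, $K(t)$ is the expected number of distinct contexts in $t$ pulls of each arm.

**Corollary 8.** *Let $n=2$, let $\nu$ be interior, and let $\delta\le1/16$. If $t_L>0$ solves $t^2\Delta^2=L\,K(t)$, then*
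$$\mathrm{OPT}(\nu,\delta)\ \asymp\ \frac{V_1+V_2+\chi+\Delta}{\Delta^2}\,L+t_L.$$
*For $\nu\in\mathcal I_k$, we have $\mathrm{OPT}_k(\nu,\delta)\asymp\mathrm{OPT}(\nu,\delta)\asymp T^*L+t_L$.*

In the example of Section 1, $V_1,V_2\le\varepsilon^2$ and $\chi\le3\varepsilon^2$ for every law of the label. So the first term is of order $L/\Delta$. A uniform label gives $K(t)\asymp\min\{t,k\}$, and a power law gives $K(t)$ of order $t^\alpha$ for $t\ge1$. This proves Table 1. In particular, a uniform label with $k\ge L/\Delta^2$ gives $\mathrm{OPT}_k\asymp(T^*)^2L$.

For many similar arms, the interaction term is the geometric mean of $k$ and the context-free rate $LH$, capped at that rate.

**Corollary 9.** *Let $\nu\in\mathcal I_k$ be interior with all $A_{j,i}\in[\frac1{2k},\frac2k]$, and let $\delta\le\min\{\frac1{16},\frac1n\}$. Then*
$$\mathrm{OPT}(\nu,\delta)\ \asymp\ L(T^*+G)+\min\{LH,\sqrt{kLH}\}.$$

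### 4.2 Limitations of a Single Algorithm

On general instances, Algorithm 3 is optimal up to a constant once $L$ is of order $n$, apart from the factor $g^2$ and the iterated logarithm. No algorithm can reduce this order.

**Proposition 10.** *Let $n\ge\max\{4,L\}$. There are $n-2$ interior instances, each with three contexts and $g\le3$, such that every $\delta$-correct algorithm has*
$$\mathbb E_\nu[\tau]\ \gtrsim\ (n/L)^{1/3}\,\mathrm{OPT}(\nu,\delta)$$
*on at least one of them.*

## 5 Conclusion

With unknown post-action context distributions, the sample complexity contains an interaction term that the characteristic time misses. Including it gives matching bounds for each instance, for any number of contexts. The context improves on the rate $LH$ precisely when all three terms of $\mathcal C(L)$ are small, and the third requires contexts to repeat.

Three cases remain open. Our bounds need not match when $L\ll n$ and the arms have no small cover. The lower bound does not treat means near $0$ or $1$. Finally, when $n\ge3$ and the finite set of contexts is known, the bounds on $\mathrm{OPT}_k$ match only up to the additive term $LG$.

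# Supplementary Materials

## A Proof of Lemma 1

The function $S$ is a minimum of nondecreasing affine functions of $\ell$, and $S(0)=0$. Hence $S$ and $\mathcal C$ are concave, nondecreasing and subadditive. This also gives the scaling bound for $\theta\ge1$. For $\theta\le1$, use the design $\theta N$ and the inequality $W_i(\theta N)\le W_i(N)/\theta$.

Since $V_i\le\frac14$ and $\Delta_i\le1$, we have $T_Z\le\frac54H$. Every design satisfies
$$\sum_j\frac{(A_{j,i}-A_{j,i^*})^2}{(AN)_j}\le\frac1{N_i}+\frac1{N_{i^*}},$$
so the choice $N_i=2/\Delta_i^2$ gives $T_Y\le2H$. The choice $N=0$ gives $S(\ell)\le\ell H$.

Finally, take $N_i=t/\Delta_i^2$. Then $\sum_iA_{j,i}/\Delta_i^2=(AN)_j/t$, so $S(\ell)\le tH+\ell k/t$. Optimizing over $t$ gives the last claim. ∎

## B Lower Bound Derivation

Fix an interior instance $\nu$ and a $\delta$-correct algorithm with $T=\mathbb E_\nu[\tau]<\infty$.

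An *alternative* is a pair $(\lambda,A')$ that meets the constraints of the class and in which some arm strictly beats $i^*$. Under an alternative, the algorithm returns $i^*$ with probability at most $\delta$. This remains true if the best arms of the alternative are tied. Indeed, an arbitrarily small change of $A'$ breaks the tie, and probabilities of events in the first $t$ rounds are continuous in $A'$.

For $i\ne i^*$, put $i'=i^*$ and $\sigma=1$. For $i=i^*$, let $i'$ be a second-best arm and put $\sigma=-1$. In both cases,
$$\sigma(r_i-r_{i'})=-\Delta_i,\qquad\Delta_{i'}\le\Delta_i.$$
Any admissible change that makes $\sigma(r_i-r_{i'})$ positive gives an alternative.

### B.1 Single Alternatives

Let $\bar N_i$ be the expected number of pulls of arm $i$, and let $\mathrm{kl}$ be the binary relative entropy. Lemma 1 of Kaufmann et al. (2016) gives, for every alternative,
$$\sum_i\bar N_i\,\mathrm{KL}(A_i,A_i')+\frac12\sum_j(A\bar N)_j(\lambda_j-\mu_j)^2\ \ge\ \mathrm{kl}(1-\delta,\delta)\ \ge\ \frac L2.\tag{1}$$

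**Lemma 11.** *If the left side of (1) is at least $L/2$ for a design $\bar N$ and all alternatives, then $L(T_Z+T_Y)\le16(|\bar N|+LG)$.*

*Proof.* Suppose $V_i\ge4\Delta_i$. Put $t_j=2\sigma\Delta_i(\mu_j-r_i)/V_i$ and $A'_{j,i}=A_{j,i}(1+t_j)$. Then $|t_j|\le\frac14$, and the mean of arm $i$ moves by $2\sigma\Delta_i$. Since $-\ln(1+t)\le-t+t^2$ on this range, $\mathrm{KL}(A_i,A'_i)\le4\Delta_i^2/V_i$. Hence $LV_i/\Delta_i^2\le8\bar N_i$. If instead $V_i<4\Delta_i$, then $V_i/\Delta_i^2<4/\Delta_i$. Summing over arms gives $LT_Z\le8|\bar N|+5LG$.

Next put $N_l=\bar N_l+L/\Delta_l$ and $Q=AN$. Fix $i\ne i^*$, and let
$$D_j=A_{j,i}-A_{j,i^*},\qquad h=\sum_jD_j^2/Q_j.$$
Note that $|D_j|\le Q_j\Delta_i/L$. Suppose $h>8\Delta_i^2/L$, and set $\lambda_j=\mu_j+2\Delta_iD_j/(hQ_j)$. Each mean moves by less than $\frac14$, and $D^\top\lambda=\Delta_i>0$. The left side of (1) is at most $2\Delta_i^2/h<L/4$, a contradiction. Thus $8N/L$ is feasible for $T_Y$, and $LT_Y\le8(|\bar N|+LG)$. ∎

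**Lemma 12.** *If the class is $\mathcal I_\infty$, or if $n=2$, then $LG\le18T$.*

*Proof.* In $\mathcal I_\infty$, choose a context $j$ with $\sum_lA_{j,l}$ arbitrarily small. Let $e_j$ be the point mass at $j$. Set
$$\lambda_j=\tfrac12+\tfrac38\sigma,\qquad A'_i=\frac{A_i+9\Delta_ie_j}{1+9\Delta_i}.$$
Since $\sigma(\lambda_j-r_{i'})\ge\frac18$, this is an alternative once the mass of $j$ is small enough. We have $\mathrm{KL}(A_i,A'_i)\le9\Delta_i$, and the reward term in (1) tends to zero with the mass of $j$. Hence $\bar N_i\ge L/(18\Delta_i)$.

Now let $n=2$, and let $D=A_i-A_{i^*}$ for the suboptimal arm $i$. If $\chi\le8\Delta$, move both columns to their midpoint and then slightly past it. In the limit, the cost per pull is at most $\chi/2\le4\Delta$. If $\chi>8\Delta$, set
$$\lambda_j=\mu_j+\frac{2\Delta D_j}{\chi\,(A_{j,1}+A_{j,2})}.$$
This is an alternative with cost per pull at most $2\Delta^2/\chi\le\Delta/4$. In both cases, (1) gives $T\ge L/(8\Delta)=LG/16$. ∎

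### B.2 Mixtures of Alternatives

**Lemma 13.** *If $\nu$ has a $(d,\beta)$-cover and $L\ge20d$, then $S(L)\lesssim\beta(T+LG)$.*

*Proof.* **Choosing a design.** Let $\tau_u$ count the pulls of arms $i$ with $u(i)=u$. With probability at least $\frac14$, the algorithm returns $i^*$ and $\tau\le2T$. On this event, the vector $(\lfloor d\tau_u/T\rfloor)_u$ takes at most $\binom{3d}d\le8^d$ values. So there are numbers $M_u$ with $\sum_uM_u\le3T$ such that
$$E_0=\{\text{the output is }i^*,\ \tau\le2T,\ \tau_u\le M_u\text{ for all }u\}$$
has probability at least $8^{-d}/4$.

Let $\bar\tau_i$ be the expected number of pulls of arm $i$ given $E_0$. Define
$$N_i=4\bar\tau_i+L\,\frac{V_i+\Delta_i}{\Delta_i^2}+LN^Y_i,\qquad N^+=N+2\beta\sum_uM_uw^u,\qquad Q=AN^+.$$
By Lemma 11, $|N^+|\lesssim\beta(T+LG)$. It therefore suffices to prove, for each $i$, that
$$LW_i(N^+)/\Delta_i^2\le200^2N_i.\tag{2}$$
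Fix $i$, write $\Delta=\Delta_i$, and suppose that (2) fails.

**A nonadaptive experiment.** For a mean vector $\lambda$ and a nonzero summable vector $\alpha\ge0$, take $d+1$ independent Poisson processes in time. Process $0$ emits context $j$ at rate $\alpha_j$. Process $u\ge1$ emits it at rate $\beta(Aw^u)_j$. Each point with context $j$ carries an independent $\mathcal N(\lambda_j,1)$ reward.

Answer a pull of arm $i$ with the next point of process $0$. To answer a pull of $l\ne i$, read process $u(l)$ until a point is accepted, accepting context $j$ with probability $A_{j,l}/(\beta(Aw^{u(l)})_j)$. This simulates the instance with means $\lambda$, column $i$ proportional to $\alpha$, and all other columns unchanged.

Let $E$ be the event that the algorithm returns $i^*$ without reading process $0$ beyond time $N_i$ or any process $u\ge1$ beyond time $2M_u$.

Under $\nu$, that is, for $(\lambda,\alpha)=(\mu,A_i)$, the times consumed by the pulls are independent $\mathrm{Exp}(1)$ variables, independent of the transcript. Given $E_0$, arm $i$ is pulled at most $2\bar\tau_i$ times with probability at least $\frac12$. Given such a transcript, Markov's inequality shows that each of the $d+1$ time limits is respected with probability at least $\frac12$, independently. Thus
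$$\mathbb P_\nu(E)\ge16^{-(d+1)}.\tag{3}$$

The event $E$ depends only on the truncated processes and on independent coins. These processes split into independent parts, one for each context. Under $\nu$, part $j$ has $x_j=N_iA_{j,i}$ expected points in process $0$, and at most $Q_j$ expected points in total.

**The mixture.** Put
$$z_j=\sqrt{\frac{x_j}{1+Q_j}}\le1,\qquad\gamma_j=\frac1{5\sqrt{1+Q_j}}.$$
We have $\sum_jz_j^2=N_iW_i(N^+)$. Since (2) fails, there is a finite set of contexts with $x_j>0$ on which
$$\|z\|_2>200N_i\Delta/\sqrt L\ge200\sqrt L.$$
From now on, all vectors in norms are restricted to this set. On it, draw independent $\omega_j\sim\mathrm{Bernoulli}(\pi_j)$, where
$$\pi_j=\frac{\sqrt L\,z_j}{5\|z\|_2}\le\frac12,\qquad\|\pi\|_2^2=\frac L{25}.$$
Set $\omega_j=0$ elsewhere. The perturbed parameters are
$$\alpha_j=A_{j,i}+\omega_j\sqrt{x_j}/N_i,\qquad\lambda_j=\mu_j+\sigma\omega_j\gamma_j.$$
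The supports are unchanged, and $\lambda_j\in(0,1)$.

**Almost every draw is an alternative.** The draw is an alternative if $F=\sigma\sum_j\alpha_j(\lambda_j-A_{i'}^\top\lambda)$ is positive. Expanding gives
$$F=-\Delta+\frac1{5N_i}\sum_j\omega_jz_j+\sum_j\omega_j\gamma_j(A_{j,i}-A_{j,i'})+\sigma\sum_j\omega_j\frac{\sqrt{x_j}}{N_i}(\mu_j-r_{i'})-\Big(\sum_j\omega_j\frac{\sqrt{x_j}}{N_i}\Big)\Big(\sum_j\omega_j\gamma_jA_{j,i'}\Big).$$

For a fixed vector $v$, Cauchy–Schwarz and Hoeffding's inequality give
$$\sum_j\omega_j|v_j|\le\big(\|\pi\|_2+\sqrt{L/2}\big)\|v\|_2\le\sqrt L\,\|v\|_2$$
with probability at least $1-e^{-L}$. We apply this to the four vectors in the last three terms of $F$. By the choice of $N$, their squared norms satisfy
$$\sum_j\gamma_j^2(A_{j,i}-A_{j,i'})^2\le\frac{\Delta^2}L,\qquad\sum_j\frac{x_j(\mu_j-r_{i'})^2}{N_i^2}\le\frac{V_i+\Delta^2}{N_i}\le\frac{\Delta^2}L,$$
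$$\sum_j\frac{x_j}{N_i^2}\le\frac1{N_i}\le\frac\Delta L,\qquad\sum_j\gamma_j^2A_{j,i'}^2\le\frac1{N_{i'}}\le\frac\Delta L.$$
So, with probability at least $1-4e^{-L}$, each of the last three terms of $F$ is at least $-\Delta$.

The sum $\sum_j\omega_jz_j$ has independent terms in $[0,1]$. Its mean is $\sqrt L\|z\|_2/5>40N_i\Delta\ge40L$. By Chernoff's bound, it exceeds $20N_i\Delta$ with probability at least $1-e^{-5L}$. The second term of $F$ then exceeds $4\Delta$.

Hence $F>0$ with probability at least $1-5e^{-L}$. If $\mathbb P_{\rm mix}$ is the law averaged over $\omega$, correctness gives
$$\mathbb P_{\rm mix}(E)\le6e^{-L}.\tag{4}$$

**The mixture is hard to detect.** Let $\Lambda_j$ be the likelihood ratio of part $j$ for $\omega_j=1$ against $\omega_j=0$. For Poisson processes with intensities $f'$ and $f$, the likelihood ratio has second moment $\exp\int(f'-f)^2/f$. Therefore
$$\ln\mathbb E_\nu[\Lambda_j^2]\le1+(1+2\sqrt{x_j}+Q_j)(e^{\gamma_j^2}-1)\le1+2(1+Q_j)\cdot2\gamma_j^2=1.16.$$
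In particular, $\operatorname{Var}_\nu(\Lambda_j)\le\frac52$.

The mixture has likelihood ratio $\Lambda=\prod_j(1+\pi_j(\Lambda_j-1))$. Its factors are independent, have mean one, and are at least $\frac12$. The identity $\frac1{1+y}=1-y+\frac{y^2}{1+y}$ gives
$$\mathbb E_\nu[1/\Lambda]\le\prod_j(1+5\pi_j^2)\le e^{L/5}.$$
By (3), Cauchy–Schwarz and (4),
$$256^{-(d+1)}\le\mathbb P_\nu(E)^2\le\mathbb P_{\rm mix}(E)\,\mathbb E_\nu[1/\Lambda]\le6e^{-4L/5}.$$
This is impossible for $L\ge20d$, which proves (2). ∎

### B.3 Proof of Theorem 2

Put $L'=20(L+d)$ and $R=\lceil2L'/L\rceil$. Run the algorithm $2R-1$ times and return a most frequent answer. An error requires at least $R$ wrong runs, so it has probability at most
$$(4\delta)^R\le\delta^{R/2}\le e^{-L'}.$$
Lemmas 11 and 13, applied to the repeated algorithm, give
$$\mathcal C(L+d)\le\mathcal C(L')\lesssim\beta(RT+L'G)\lesssim\beta\,\frac{L+d}L\,(T+LG).$$
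Lemma 12 removes the term $LG$ for $\mathcal I_\infty$ and for $n=2$. ∎

## C Proofs of the Sample Complexity Upper Bound

### C.1 Proof of Lemma 3

**The total gain is bounded.** We have $\rho_i\in[0,1]$, because counts only increase and $\Phi_i>1$ for active $i$. A pull lowers $\Phi_i$ by $\rho_i\Phi_i^2/\ell$, so it raises $1/\Phi_i$ by at least $\rho_i/\ell$. Hence $\Sigma_i<\ell$ for every active $i$.

The sum of $e^{-\Sigma_i}$ over active indices starts at most at $n$. Each pull multiplies it by at most $1-\Gamma/2$, and it is at least $e^{-\ell}$ before every pull. So, at all times,
$$\sum\Gamma\le2\ell+2\ln n+1.$$

**The estimates $R_u$ are bounded.** Define
$$\Theta(R)=\min_{z>\max_uR_u}\Big\{z+\sum_u\frac{4d}{z-R_u}\Big\}.$$
The minimizer is the value $z$ chosen by COVER. Also $\Theta(0)=4d$ and $\Theta(R)\ge\max_uR_u$.

Since $p_u\ge\sqrt{x_u/d}=2/(z-R_u)$, the increment $\Gamma/p_u$ is at most $(z-R_u)/2$. Keeping $z$ fixed shows that one pull raises $\Theta$ by at most $2x_u\Gamma/p_u\le4\Gamma$. Therefore
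$$\max_uR_u\le4d+8\ell+8\ln n+4\le16\ell.\tag{5}$$

**The design forces progress.** Put $Q=AN$. For an active $i$ and the current counts $m$, Cauchy–Schwarz gives
$$\Phi_i(m)^2\le\Phi_i(m+Q)\sum_j\frac{\kappa_{ij}(m_j+Q_j)}{m_j^2}\le\frac12\Big(\Phi_i(m)+\sum_j\frac{\kappa_{ij}Q_j}{m_j^2}\Big).$$
As $\Phi_i(m)>1$, it follows that $\sum_j\kappa_{ij}Q_j/m_j^2\ge\Phi_i(m)^2$. Write $\Gamma(j)$ for the gain if context $j$ is observed next. Using $m_j+1\le2m_j$ and averaging over active $i$, we get $\sum_jQ_j\Gamma(j)\ge\ell/2$.

Let $M_u=\beta\sum_{i:u(i)=u}N_i$, so that $\sum_uM_uAw^u\ge Q$. The conditional mean increment of $R_u$ is $\sum_j(Aw^u)_j\Gamma(j)$. Hence every pull raises $\sum_uM_uR_u$ by at least $\ell/2$ in conditional expectation. By (5), this sum never exceeds $16\ell\beta|N|$. The expected number of pulls is therefore at most $32\beta|N|$. ∎

### C.2 Concentration Inequalities

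We use three published inequalities. In the first two, $f$ is a function of independent variables.

**(a)** (Boucheron et al., 2000.) Suppose $f\ge0$, and there are functions $f_s$, not depending on variable $s$, with $0\le f-f_s\le1$ and $\sum_s(f-f_s)\le f$. Then $\mathbb P(f\le\mathbb Ef-t)\le e^{-t^2/(2\mathbb Ef)}$. In particular, $\mathbb Ef\le2f+2x$ with probability at least $1-e^{-x}$.

**(b)** (Boucheron et al., 2003.) Let $f'_s$ be obtained by resampling variable $s$, and let $\mathbb E'$ average over the resampling. If $\sum_s\mathbb E'(f-f'_s)_+^2\le1$ almost surely, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/4}$.

**(c)** (Maurer and Pontil, 2009, Theorem 10.) Take $P\ge2$ i.i.d. variables in $[0,1]$, with variance $V$ and unbiased sample variance $\hat V$. With probability at least $1-e^{-x}$, we have $\sqrt V\le\sqrt{\hat V}+\sqrt{2x/(P-1)}$.

**Lemma 14.** *Let $n_j$ be the counts of $P$ independent draws from a law $q$. Put $x_j=Pq_j$, and let $o_j\ge0$ be fixed.*

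*(i) With probability at least $1-e^{-x}$,*
$$\sum_j\frac{x_j}{1+x_j+o_j}\le2\sum_j\frac{n_j}{n_j+o_j}+2x.$$

*(ii) If $o_j\ge1+x_j$ for all $j$, then with probability at least $1-e^{-x}$,*
$$\sum_j\frac{(n_j-x_j)^2}{n_j+o_j}\le3\sum_j\frac{x_j}{o_j}+48x.$$

*Proof.* (i) Let $f=\sum_jn_j/(n_j+o_j)$. Each summand is a concave nondecreasing function of $n_j$, with values in $[0,1]$ and value zero at zero. So deleting one draw gives functions $f_s$ as in (a). Writing $f$ as a sum over draws and applying Jensen's inequality,
$$\mathbb Ef=\sum_jx_j\,\mathbb E\frac1{1+\mathrm{Bin}(P-1,q_j)+o_j}\ge\sum_j\frac{x_j}{1+x_j+o_j}.$$
The claim follows from (a).

(ii) Let $v_j=\sqrt{n_j+o_j}-\sqrt{x_j+o_j}$ and $f=\|v\|_2$. Then $\mathbb Ef^2\le\sum_jx_j/(4o_j)$. Let $y$ be a unit vector with $y^\top v=f$. If draw $s$ changes from context $j$ to $j'$, then
$$f-f'_s\le\frac{|y_j|}{2\sqrt{n_j}}+\frac{|y_{j'}|}{2\sqrt{x_{j'}}}.$$
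Squaring, averaging over $j'$ and summing over $s$ gives $\sum_s\mathbb E'(f-f'_s)_+^2\le\frac12+\frac12$. By (b), with probability at least $1-e^{-x}$,
$$f^2\le\sum_j\frac{x_j}{2o_j}+8x.$$
Finally, $x_j\le o_j$ implies $(n_j-x_j)^2/(n_j+o_j)\le(1+\sqrt2)^2v_j^2\le6v_j^2$. ∎

### C.3 Proof of Lemma 4

**The inputs to COVER are valid.** In Step 2, let $\tilde n_j$ be the total pilot count of context $j$. Since $P_i\ge\ell/\epsilon_i$ and $B\epsilon_i\ge\ell$, we have $\kappa_j\le\tilde n_j/\ell$.

In Step 4, let $\hat n_j$ be the total count of $j$ in the main sample. Since $N_i,N_b\ge\ell/\epsilon_i$, we have $|\hat A_{j,i}-\hat A_{j,b}|\le\hat n_j\epsilon_i/\ell$. Thus $\kappa_{ij}\le\hat n_j^2/\ell$.

**Part (i).** Let $s_i^2=\operatorname{Var}_{\tilde A_i}(\mu)$. By (c), with probability at least $1-e^{-\ell}$,
$$\sqrt{V_i}\le\sqrt2\,s_i+2\sqrt{\epsilon_i}.$$

The decisions in Steps 1 and 2 do not use rewards. Given the contexts in those steps, the errors $\tilde\mu_j-\mu_j$ are therefore independent centered Gaussians with variances at most $2/m_j$. If $s_i>0$, put $y_j=(\mu_j-\tilde A_i^\top\mu)/s_i$. Cauchy–Schwarz gives
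$$\sqrt{\tilde V_i}\ge\sum_j\tilde A_{j,i}y_j\tilde\mu_j=s_i+\sum_j\tilde A_{j,i}y_j(\tilde\mu_j-\mu_j).$$
Since $m_j\ge P_i\tilde A_{j,i}$, the last sum has variance at most $2/P_i$. So $s_i\le\sqrt{\tilde V_i}+2\sqrt{\epsilon_i}$ with probability at least $1-e^{-\ell}$.

On both events,
$$V_i\le26(\tilde V_i+\epsilon_i)\le26N_i\epsilon_i^2/\ell.$$
Bernstein's inequality for the main sample then gives, except with probability $2e^{-\ell}$,
$$|(\hat A_i-A_i)^\top\mu|\le\sqrt{2V_i\ell/N_i}+2\ell/(3N_i)\le8\epsilon_i.$$

No decision uses an undiscarded reward. Condition on all contexts and all discarded rewards. When the last call of COVER ends, $(\hat A_i-\hat A_b)^\top(\hat\mu-\mu)$ is a centered Gaussian with variance at most $2000\epsilon_i^2/\ell$. Its absolute value is at most $64\epsilon_i$, except with probability $2e^{-\ell}$.

The total error is at most $64\epsilon_i+8\epsilon_i+8\epsilon_b\le80\epsilon_i$. The total failure probability is at most $6ne^{-\ell}\le e^{-\ell/2}$.

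**Part (ii): a comparison design.** Put $M=(\theta+\theta^2)\mathcal C(\ell)$. Let $N^\circ$ be the sum of $4\theta^2\ell N^Y$ and a minimizer for $S(\theta^2\ell)$. Lemma 1 gives $|N^\circ|\le4M$. It also shows that each of
$$B_0,\qquad\ell\sum_{i\in I}\frac{V_i}{\epsilon_i^2},\qquad\ell\sum_{i\in I}\frac{W_i(N^\circ)}{\epsilon_i^2}$$
is at most $M$. By the triangle inequality through $A_{i^*}$,
$$\sum_j\frac{(A_{j,i}-A_{j,b})^2}{(AN^\circ)_j}\le\frac{(\Delta_i+\Delta_b)^2}{4\theta^2\ell}\le\frac{\epsilon_i^2}\ell.\tag{6}$$

**Cost before the last call of COVER.** Define
$$X=\ell\sum_{i\in I}\frac1{\epsilon_i^2}\sum_j\frac{\tilde A_{j,i}}{1+(AN^\circ)_j},\qquad B^\circ=\max\{B_0,\ 2X,\ 128\beta|N^\circ|\}.$$
Then $\mathbb EX\le M$. Whenever $B\ge B^\circ$, the design $N^\circ$ satisfies the hypothesis of Lemma 3 in Step 2. By Markov's inequality, that call finishes with conditional probability at least $\frac34$. So the final budget satisfies
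$$\mathbb EB\le4\,\mathbb EB^\circ\lesssim\beta M.$$

Step 1 uses at most $2B_0$ pulls, and Step 2 uses at most $3B$. At the end of Step 2, $\ell\sum_i\tilde W_i/\epsilon_i^2\le B$. Moreover, $\mathbb E\tilde V_i\le2V_i+4\,\mathbb E\tilde W_i$. The sizes chosen in Step 3, extended by zero outside $I$, therefore satisfy
$$\mathbb E|N|\le B_0+2M+6\,\mathbb EB\lesssim\beta M.$$

**The pool covers unseen samples.** Generate in advance an i.i.d. sequence of contexts for each source, independently of the pilot, and use these sequences in Step 2. For a given final value of $a$, the numbers of draws from the sources are multiples of $\lceil B/d\rceil$ and sum to at most $3B$. This leaves at most $\binom{4d}d\le16^d$ possibilities.

Fix $a$, one such possibility, and $i\in I$. Condition on the source sequences and on the pilots of the other arms. Apply Lemma 14(i) to the pilot of arm $i$, with $x=2^a\ell$ and with $o_j$ equal to the count from all other observations. Note that $o_j\le m_j$.

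A union bound shows that, except with probability $2n16^de^{-\ell}$, the realized $a$ and $m$ satisfy
$$\sum_j\frac{A_{j,i}}{1+P_iA_{j,i}+m_j}\le2\tilde W_i+2^{a+1}\epsilon_i\le\frac{2N_i\epsilon_i^2}\ell\qquad(i\in I).\tag{7}$$

**Cost of the last call of COVER.** Condition on Steps 1–3. Put $Q=A(N^\circ+N)$ and $o_j=1+m_j+Q_j$. Apply Lemma 14(ii) to the main sample of each arm. Using (7) and $N_i\ge P_i\ge\ell/\epsilon_i$, we obtain, except with probability $ne^{-\ell}$,
$$\sum_j\frac{(\hat A_{j,i}-A_{j,i})^2}{\hat n_j+o_j}\le\frac3{N_i}\sum_j\frac{A_{j,i}}{o_j}+\frac{48\ell}{N_i^2}\le\frac{54\epsilon_i^2}\ell\qquad(i\in I).\tag{8}$$
Let $\mathcal G$ be the event that (7) and (8) hold. Its complement has probability at most $3n16^de^{-\ell}\le e^{-\ell/2}$.

The last call starts with counts $m'_j=\lfloor m_j/2\rfloor+\hat n_j$. If $\hat n_j\ge1$, then $m'_j+Q_j\ge(\hat n_j+o_j)/3$. On $\mathcal G$, inequalities (6) and (8) give
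$$\sum_j\frac{(\hat A_{j,i}-\hat A_{j,b})^2}{m'_j+Q_j}\le9\,(1+54+54)\,\frac{\epsilon_i^2}\ell\le\frac{1000\epsilon_i^2}\ell.$$
So $N^\circ+N$ satisfies the hypothesis of Lemma 3. The contribution of this call to $\mathbb E[\tau'\mathbf 1_{\mathcal G}]$ is at most $32\beta(|N^\circ|+\mathbb E|N|)\lesssim\beta^2M$. ∎

### C.4 Proof of Theorem 5

**Correctness.** Call an output of COMPARE *accurate* if it meets the bounds in Lemma 4(i). If the last output of an attempt is accurate and $b$ is returned, then $r_b>r_i$ for all $i\ne b$. So an attempt errs with probability at most $\delta'$. Summing over attempts gives $\delta$.

**One attempt.** Suppose the outputs in the elimination rounds are accurate. In round $s$, all pairwise differences are then correct to within $2^{-s}/2$. Hence $i^*$ is never removed, and an arm removed in round $s$ has $\Delta_i>2^{-s}/2$. Every arm present in round $s$ has $\Delta_i\le3\cdot2^{-s}$.

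It follows that $\hat\Delta_i/2<\Delta_i\le3\hat\Delta_i$, and an accurate verification returns $i^*$. There are at most $\log_2(3/\Delta_{i^*})$ rounds, so each round has $\ell\lesssim\ell_0$. Every call has $\theta\le960$.

Suppose the largest gap in round $s$ lies in $(2^{-h-1},2^{-h}]$. Then $\theta\le320\cdot2^{s-h}$ and $2^{s-h}<6$. For each $h$, these bounds form a geometric series in $s$. So the values of $\theta+\theta^2$ sum to $O(g)$ over all rounds.

The failure probabilities in Lemma 4 sum to less than $0.01$ over all calls. Count the pulls of a call only if its event $\mathcal G$ holds and all earlier outputs are accurate. Lemma 4(ii) bounds the expectation of this total. By Markov's inequality and Lemma 1, with probability at least $0.9$ the attempt returns $i^*$ within
$$U(\delta')=C\beta^2\big(\mathcal C(\ln(1/\delta'))+g\,\mathcal C(\ell_0)\big)$$
pulls, where $C$ is universal.

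**Parallel attempts.** The first attempt to succeed within its bound has index $p$ with probability at most $10^{1-p}$. In that case,
$$\tau\le2^pU(2^{-p}\delta)\le2^p(1+p)\,U(\delta).$$
Summing over $p$ gives $\mathbb E_\nu[\tau]\lesssim U(\delta)$.

**The bound on OPT.** Omit the elimination rounds, and hard-wire $b=i^*$ and $\hat\Delta_i=\Delta_i$ from the instance $\nu$. The correctness argument holds for any fixed $b$ and $\hat\Delta_i$, so this algorithm is $\delta$-correct on $\mathcal I_\infty$. On $\nu$, the same calculation bounds its cost by $O(\beta^2\mathcal C(L+d+\ln n))$. ∎

## D Proofs for Section 4

**Proof of Corollary 7.** By definition, $1/T^*$ is the supremum over designs of size one of the infimum of the left side of (1) over alternatives. So some design of size $LT^*$ satisfies the hypothesis of Lemma 11. This gives $T_Z+T_Y\le16(T^*+G)$.

Conversely, (1) and Theorem 5 give
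$$T^*\,\mathrm{kl}(1-\delta,\delta)\le\mathrm{OPT}_k(\nu,\delta)\lesssim\mathcal C(L+2n).$$
Let $\delta\to0$. Lemma 1 gives $S(\ell)=o(\ell)$, so $T^*\lesssim T_Z+T_Y$. Finally, $G\le T_Z$. ∎

**Proof of Corollary 8.** Theorem 6 applies because $L\ge\ln16>2$. Replacing a design $N$ by $(|N|,|N|)$ doubles its size and increases all context counts. Hence $T_Y\asymp\chi/\Delta^2$ and
$$S(L)\asymp\inf_{t>0}\Big\{t+\frac{LK(t)}{t\Delta^2}\Big\}.$$
Since $K(t)/t$ is nonincreasing, this infimum lies between $t_L$ and $2t_L$.

For $\nu\in\mathcal I_k$, Theorem 2 gives $\mathrm{OPT}_k\asymp\mathrm{OPT}$. The alternatives in Lemma 12 show that $T^*\gtrsim G$. Corollary 7 then gives $T^*\asymp T_Z+T_Y$. ∎

**Proof of Corollary 9.** The uniform source is a $(1,4)$-cover, and $1+\ln n\le2L$. Theorems 2 and 5 give $\mathrm{OPT}\asymp\mathcal C(L)$. Every design has $W_i(N)\asymp1/(1+|N|/k)$, so
$$S(L)\asymp\min_{t\ge0}\Big\{t+\frac{LH}{1+t/k}\Big\}\asymp\min\{LH,\sqrt{kLH}\}.$$
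Corollary 7 handles the other two terms. ∎

**Proof of Proposition 10.** Put
$$q=n^{-2},\qquad\gamma=\tfrac14(L/n)^{1/3},\qquad p=q\gamma,\qquad\Delta=p\gamma.$$
The three contexts have means $(\frac12,\frac12+\gamma,\frac14)$. Define $\nu_0$ by
$$A_1=(1-p)e_1+pe_2,\qquad A_2=e_1,\qquad A_l=e_3\quad(l\ge3).$$
For $h\ge3$, let $\nu_h$ differ from $\nu_0$ only in $A_h=(1-q)e_3+qe_2$. Arm 1 is best, arm 2 has gap $\Delta$, and all other gaps lie in $(\frac18,\frac12]$. Thus $g\le3$.

*Any single algorithm is slow.* Let $t=n/(8q)$. Changing $\mu_2$ to $\frac12-\gamma$ in $\nu_0$ makes arm 2 best. The divergence over the first $\lfloor t\rfloor$ rounds is at most $2tp\gamma^2=L/256$. Since $\mathrm{kl}(\frac7{16},\delta)\ge\frac3{16}L$, data processing gives $\mathbb P_{\nu_0}(\tau\le t)\le\frac12$.

Under $\nu_0$, some arm $h\ge3$ is pulled at most $2t/n$ times in expectation during these rounds. We can therefore couple the runs on $\nu_0$ and $\nu_h$ so that they differ in these rounds with probability at most $2qt/n=\frac14$. Hence
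$$\mathbb E_{\nu_h}[\tau]\ge t/4=n/(32q).$$

*An algorithm designed for $\nu_h$ is fast.* Consider an attempt with error $e^{-L'}$, where $L'\ge L$, and let $C$ be a large constant. Pull every arm $\lceil C(L'+\ln n)\rceil$ times. Then pull arms $1$, $2$ and $h$ another $M=\lceil CL'/\Delta\rceil$ times each. Test the following statements.

1. For each $l\ge3$, $r_1>r_l$. Accept if the sample mean of arm 1 exceeds that of arm $l$ by at least $\frac1{16}$.
2. $A_{2,1}\ge p/2$. Accept if the empirical frequency is at least $3p/4$.
3. Arm 1 produces a context outside $\{1,2\}$, and arm 2 a context other than $1$, each with probability at most $\Delta/10$. Accept if neither event is observed.
4. $\mu_2-\mu_1\ge\gamma/2$. Accept if both contexts have at least $\lfloor qM/2\rfloor$ rewards, and the mean of that many at context 2 exceeds the mean of that many at context 1 by at least $3\gamma/4$.

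Return arm 1 if all tests accept. Together, the statements imply that arm 1 is best, because they give $r_1-r_2\ge\Delta/4-\Delta/5>0$.

By Chernoff and sub-Gaussian tail bounds, a false statement is accepted with probability at most $e^{-L'}$. Under $\nu_h$, all tests accept with probability at least $0.9$. Since $1/\Delta\ge n^2$, the attempt uses $O(L'/\Delta)$ pulls.

Running attempts in parallel as in Appendix C.4 gives $\mathrm{OPT}(\nu_h,\delta)\lesssim L/(q\gamma^2)$. The ratio of the two bounds is of order $n\gamma^2/L\asymp(n/L)^{1/3}$. ∎
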